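# Optimal Cost and Utility Guarantees of Anonymous Cost-Sharing in Decentralized Coalition Formation with Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer sharing, self-interested users form coalitions of at most $K$ members and divide their costs by a fixed mechanism. A stable outcome can be judged by what the users pay or by what they save. This gives a cost-based and a utility-based strong price-of-anarchy (SPoA). We determine how far both can be improved together, for monotone costs and anonymous budget-balanced mechanisms that use only the costs within a coalition. (1) We find the largest saving that such a mechanism can guarantee, as an exact function of the standalone cost and the optimal cost. It implies that the two prices are at least $H_K=\sum_{j\le K}1/j$ and $K$. (2) The Talmud rule attains both bounds exactly, for every $K$, and always admits a stable outcome. (3) A layered mechanism without cyclic preferences attains a $1-1/K$ fraction of the entire function. (4) For large $K$, every mechanism in our class without cyclic preferences loses an $\Omega(1/K)$ fraction. (5) For Nash bargaining with weights that depend on standalone costs, a utility-based SPoA of $O(K)$ forces a cost-based SPoA of $\Omega(\log^2K)$, and this is tight.

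## 1 Introduction

Households that pool batteries and commuters who share rides choose their own partners. A sharing platform can nevertheless influence which groups form, through the rule that divides each group's bill. This paper studies the best guarantees that such a rule can offer.

### 1.1 Cost versus Utility

Chau, Elbassioni and Zhou [1] measure a stable outcome by its social cost and by its social utility, which is the total saving over acting alone. The two measures have the same optimum but very different approximation ratios. If sharing can save only 5%, then forming no coalitions is nearly optimal in cost and yields no utility. If sharing can save 99%, then collecting most of the utility can still leave the cost many times too high.

Theorem 1 of [1] relates the two prices by ${\sf SPoA}^u_K\ge (K-1)/(K-{\sf SPoA}^C_K)$. For a logarithmic cost-based price, the right side is $1+o(1)$. It thus remains to decide how small the prices can be, and whether improving one must worsen the other.

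### 1.2 Guarantees for Every Level of Savings

We treat the two prices as the endpoints of one curve, which gives the guaranteed saving as a function of the available saving. Throughout, costs are monotone, and mechanisms are anonymous and budget balanced in the sense of Section 3.

| Mechanism | Cost-based SPoA | Utility-based SPoA |
|---|---|---|
| Every anonymous mechanism | $\ge H_K$ | $\ge K$ |
| Equal-split | $H_K$ [2] | $\infty$ |
| Proportional-split | $\Theta(\log K)$ [2] | $\infty$ |
| Egalitarian-split | $\Omega(\log^2K)$ | $K$ |
| **Talmud** | $H_K$ | $K$ |
| **Layered** | $\le H_K+1$ | $K$ |

*Table 1. Guarantees under cost monotonicity.*

**Contributions:**

1. We determine the best possible curve exactly.
2. We prove that the Talmud rule attains both endpoints. No mechanism studied in [1] does so even up to constant factors.
3. We give a mechanism without cyclic preferences that is within a factor $1-1/K$ of the whole curve.
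4. We prove that, for large $K$, excluding cyclic preferences forces a loss of order $1/K$.
5. We determine the trade-off between the two prices for weighted Nash bargaining, up to constant factors.

## 2 Related Work

### 2.1 Coalition Formation and Price-of-Anarchy

Chau and Elbassioni [2] introduced the model and bounded the cost-based SPoA of equal, proportional and egalitarian splitting. Our grid construction extends their tight example for equal-split, which already gives the endpoint $H_K$ of our lower bound. The harmonic bound parallels Chvátal's analysis of greedy set cover [3]. The limiting form $1+\ln\rho$ of our curve is familiar from Zelikovsky's relative greedy algorithm [4].

For matchings, Anshelevich, Bhardwaj and Hoefer [5] bound the utility-based price by $1+R$ when partners' shares differ by a factor of at most $R$. This is the upper bound in Theorem 5(a) for $K=2$. Bounding a strong equilibrium by removing one player at a time, possibly along a potential, is standard [2, 6].

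### 2.2 Rationing Rules

The Talmud rule is due to Aumann and Maschler [7], and the random arrival rule to O'Neill [8]. Our layered mechanism is the $K$-layer version of Piniles' two-layer rule (see [9]), applied to the surplus.

Farrell and Scotchmer [10] observed that a common ranking of coalitions yields stability. Pycia [11], Gallo and Inarra [12], and Alcalde-Unzu et al. [13] study which sharing rules induce stable partitions. In particular, [12] covers parametric rules such as the Talmud rule. Our contribution concerns the efficiency of these partitions.

## 3 Model and Notations

### 3.1 General Coalition Formation Model

Fix $K\ge2$. An instance consists of a finite set $\mathcal N$ of participants and a cost function $C$. The function is positive on nonempty sets and *monotone*: $C(S)\le C(G)$ whenever $S\subseteq G$. Write
$$C_i=C(\{i\}),\qquad \sigma(G)=\sum_{i\in G}C_i,\qquad v(G)=\sigma(G)-C(G).$$
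We call $v(G)$ the *surplus* of $G$.

A *coalition* is a nonempty set of at most $K$ participants. A *coalition structure* $\mathcal P$ is a partition of $\mathcal N$ into coalitions. Its cost is $C(\mathcal P)=\sum_{G\in\mathcal P}C(G)$, and its utility is $u(\mathcal P)=\sigma(\mathcal N)-C(\mathcal P)$.

Let $\mathcal P^*$ minimize the cost, and put
$$A=\sigma(\mathcal N),\qquad B=C(\mathcal P^*).$$
Then $B\le A\le KB$, where the second inequality uses monotonicity.

### 3.2 Stable Coalition Structures

A *mechanism* assigns real payments $p_i(G)$ that are budget balanced: $\sum_{i\in G}p_i(G)=C(G)$. The utilities are $u_i(G)=C_i-p_i(G)$. A coalition *blocks* a structure if each of its members would pay strictly less in it. A structure is *stable* if no coalition blocks it.

A mechanism is **anonymous** if the payments in $G$ depend only on the restriction of $C$ to subsets of $G$, and are unaffected by renaming participants. It may depend on $K$ and need not be continuous or efficiently computable.

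A *cyclic preference* consists of coalitions $G_1,\dots,G_t$, with $t\ge2$ and $G_{t+1}=G_1$, and participants $i_k\in G_k\cap G_{k+1}$ such that $u_{i_k}(G_{k+1})>u_{i_k}(G_k)$ for all $k$. A mechanism is **acyclic** if no instance has a cyclic preference. This is the condition used for decentralized coalition formation in [1].

### 3.3 Cost-Sharing Mechanisms

Equal-split charges $C(G)/|G|$ to each member. We study four further anonymous mechanisms. In the first three, a negative surplus is divided equally, and the formulas apply when $v(G)\ge0$. The parameters $\lambda,\mu\ge0$ are chosen to balance the budget.

1. **Talmud Cost-Sharing:**
$$p_i(G)=\begin{cases}C_i-\min\{C_i/2,\lambda\},& C(G)\ge\sigma(G)/2,\\ \min\{C_i/2,\mu\},& C(G)<\sigma(G)/2.\end{cases}$$

2. **Layered Cost-Sharing:** With *rate index* $j=\lceil K\,C(G)/\sigma(G)\rceil$,
$$p_i(G)=\frac{j}{K}C_i-\min\Big\{\frac{C_i}{K},\lambda\Big\}.$$
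That is, the proportional rate is rounded up to a multiple of $1/K$. The excess is refunded equally, subject to the caps $C_i/K$.

3. **Random Arrival Cost-Sharing:** Order $G$ uniformly at random, and let $T_i$ be the set of predecessors of $i$. With $x^+=\max\{x,0\}$,
$$p_i(G)=\mathbb E\min\{C_i,(C(G)-\sigma(T_i))^+\}.$$

4. **Weighted Nash Bargaining:** For a weight function $w:(0,\infty)\to(0,\infty)$,
$$u_i(G)=\frac{w(C_i)}{\sum_{l\in G}w(C_l)}\,v(G).$$
Its *spread* is $R=\sup w/\inf w\in[1,\infty]$. Constant $w$ gives egalitarian-split, which is the Nash bargaining solution of [1]. The choice $w(c)=c$ gives proportional-split.

The following is the common-ranking argument of [10, 12].

**Proposition 1.** *The Talmud, layered and weighted Nash mechanisms are acyclic, and each admits a stable structure in every instance.*

### 3.4 Strong Price-of-Anarchy

Taking suprema over instances and their stable structures $\hat{\mathcal P}$, define
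$${\sf SPoA}^C_K=\sup\frac{C(\hat{\mathcal P})}{C(\mathcal P^*)},\qquad {\sf SPoA}^u_K=\sup\frac{u(\mathcal P^*)}{u(\hat{\mathcal P})},$$
where $0/0=1$ and $x/0=\infty$ for $x>0$.

For example, let $C_1=C(\{1,2\})=3$ and $C_2=1$. Staying alone is stable under equal-split, so its utility-based price is infinite.

Our finer benchmark is
$$\Phi_K(A,B)=\sum_{j=1}^K\phi_j(A,B),\qquad \phi_j(A,B)=\Big(\frac AK-\frac Bj\Big)^+.$$
Its cost form is
$$A-\Phi_K(A,B)=\sum_{j=1}^K\min\Big\{\frac AK,\frac Bj\Big\}.\tag{1}$$
A mechanism is **$\gamma$-efficient** if $u(\hat{\mathcal P})\ge\gamma\,\Phi_K(A,B)$ for every stable structure of every instance.

## 4 Outline of Results

All statements concern monotone costs and budget-balanced mechanisms. The proofs are in the Appendix. We begin by showing that $\Phi_K$ is the exact limit for anonymous mechanisms.

**Theorem 1.**

*(a) For every anonymous mechanism and all $0<B\le A\le KB$, some instance with standalone cost $A$ and optimal cost $B$ has a stable structure of utility exactly $\Phi_K(A,B)$. In particular, ${\sf SPoA}^C_K\ge H_K$ and ${\sf SPoA}^u_K\ge K$.*

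*(b) Random arrival cost-sharing is $1$-efficient.*

**Remarks:** For fixed $\rho=A/B$, the cost ratio given by (1) tends to $1+\ln\rho$ as $K$ grows. Part (b) does not assert that a stable structure exists. The next two theorems concern mechanisms for which one always does.

**Theorem 2.** *For every $K\ge2$, Talmud cost-sharing has*
$${\sf SPoA}^C_K=H_K\qquad\text{and}\qquad{\sf SPoA}^u_K=K.$$

Thus the two prices can be minimized simultaneously, by a rule that does not depend on $K$. A rule that uses $K$ can follow the entire curve.

**Theorem 3.** *Under layered cost-sharing, every stable structure satisfies*
$$u(\hat{\mathcal P})\ge\phi_K(A,B)+\Big(1-\frac1K\Big)\sum_{j<K}\phi_j(A,B).$$
*Hence the mechanism is $(1-1/K)$-efficient, with ${\sf SPoA}^u_K=K$ and ${\sf SPoA}^C_K\le H_K+1$.*

**Theorem 4.** *There is an absolute constant $\eta>0$ such that, for all sufficiently large $K$, no anonymous acyclic mechanism is $(1-\eta/K)$-efficient.*

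**Remarks:** The best efficiency of an anonymous acyclic mechanism is therefore $1-\Theta(1/K)$. By Theorem 1(b), the loss is caused by acyclicity. The proof uses $\eta=10^{-7}$, which we have not optimized.

Finally, no choice of bargaining weights can replace the Talmud rule. Let
$$\Lambda(K,R)=\ln K+\frac{\ln^2K}{\ln(2R)}.$$

**Theorem 5.** *Weighted Nash bargaining satisfies the following, with absolute implied constants.*

*(a) Every weight function of spread $R$ has ${\sf SPoA}^u_K=1+(K-1)R$.*

*(b) Every weight function of finite spread $R$ has ${\sf SPoA}^C_K=\Omega(\Lambda(K,R))$.*

*(c) For each finite $R\ge2$, some weight function of spread $R$ has ${\sf SPoA}^C_K=O(\Lambda(K,R))$.*

**Remarks:** In this family, a logarithmic cost-based price requires a utility-based price of at least $K^{1+\Omega(1)}$.

For $R=1$, part (b) contradicts the $O(\log K)$ bound stated for egalitarian-split in Theorem 2 of [1]. That proof invokes a program, (M1), whose last constraint makes all payments in an optimal coalition nonnegative. The removal argument preceding it gives nonnegativity only for the member removed at each step. We do not use that theorem, and we do not claim that (b) is tight for $R<2$.

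## 5 Conclusion

For monotone costs, the Talmud rule minimizes both prices among anonymous mechanisms. The layered rule is nearly optimal at every level of available savings, and the order of its loss is unavoidable for anonymous acyclic mechanisms. Both rules need only the standalone costs and the joint bill.

We leave open whether Theorem 4 holds when acyclicity is replaced by guaranteed existence of a stable structure. Our guarantees apply to P2P energy sharing when the induced costs are monotone, which the energy model of [1] does not always ensure.

# Appendix

## A Proofs of Theoretical Results

### A.1 Preliminaries

For a stable structure, let $\hat p_i$ and $\hat u_i$ be the payment and utility of $i$. Write $\hat p(S)$ and $\hat u(S)$ for their sums over $S$. Stability means that
$$\text{every coalition }S\text{ has a member }i\text{ with }\hat p_i\le p_i(S).\tag{2}$$
Applying this to singletons gives $\hat u_i\ge0$.

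Each $\phi_j$ is subadditive in the pair $(A,B)$. It therefore suffices to prove our guarantees for each $O\in\mathcal P^*$, with $(\sigma(O),C(O))$ in place of $(A,B)$, and then sum over $O$.

**Proof of Proposition 1.** Each mechanism has the form $u_i(G)=g(C_i,\theta(G))$, where $\theta(G)$ lies in a totally ordered set and $g$ is nondecreasing in $\theta$.

For weighted Nash bargaining, take $\theta(G)=v(G)/\sum_{l\in G}w(C_l)$. For the other two mechanisms, negative surpluses come first, ordered by $v(G)/|G|$. The Talmud rule continues with increasing $\lambda$ and then decreasing $\mu$. The layered rule continues with decreasing $j$ and, for fixed $j$, increasing $\lambda$.

A strict improvement strictly increases $\theta$, so there is no cycle. To obtain a stable structure, repeatedly form a coalition of largest $\theta$ among the unassigned participants. For any coalition $G$, its first assigned member joins a coalition with parameter at least $\theta(G)$. Hence $G$ does not block. ∎

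A **pool** with cap $b$ is a set $O$ of at most $K$ participants with $C_i\le b$ and
$$C(S)=\min\{\sigma(S),b\}\qquad(S\subseteq O).$$
Pools that pairwise share at most one participant can be *glued* into an instance: a set contained in no pool is given cost $\sigma(S)$. The result is monotone, because each pool is monotone and $C\le\sigma$ everywhere.

**Lemma 1.** *Fix an anonymous mechanism and a pool $O$ with cap $b$. Suppose that $q_i\in[C_i/K,C_i]$ for $i\in O$, and that every nonempty $S\subseteq O$ has a member with $q_i\le p_i(S)$. Then some instance with $A=K\sigma(O)$ and $B\le Kb$ has a stable structure of cost $K\sum_iq_i$.*

*Proof.* Arrange the participants in a grid whose $K$ rows are copies of $O$. Make the column of copies of $i$ a pool with cap $Kq_i\ge C_i$, and glue the rows and columns. The partition into rows shows that $B\le Kb$.

In the partition into columns, each copy of $i$ pays $q_i$ by anonymity. We check that no coalition blocks it.

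- A subset of a row does not block, by hypothesis.
- In a subset of column $i$ of size $s$, each member pays $\min\{C_i,Kq_i/s\}\ge q_i$.
- Any other coalition has zero surplus, so some member pays at least its standalone cost. ∎

### A.2 The Exact Benchmark

**Proof of Theorem 1(a).** Take the pool $\{1,\dots,K\}$ with all standalone costs equal to $c=A/K^2$ and with cap $b=B/K$. Then $b/K\le c\le b$. Put $q_j=\min\{c,b/j\}\in[c/K,c]$.

A subset of size $s$ charges $\min\{c,b/s\}$ to each member and contains an index $j\ge s$. Lemma 1 therefore applies. By (1), it gives a stable structure of cost $K\sum_jq_j=A-\Phi_K(A,B)$.

Every coalition in the grid costs at least $b/K$ per member, because $c\ge q_j\ge b/K$. The rows attain this, so the optimal cost is exactly $B$.

For $A=KB$, the stable cost is $H_KB$. For $B<A\le KB/(K-1)$, the stable utility is $(A-B)/K$. ∎

**Proof of Theorem 1(b).** Fix a coalition $O$, and put $b=C(O)$ and $f(S)=\min\{\sigma(S),b\}$. Let ${\rm Sh}_i(S)$ be the Shapley value of $f$ restricted to $S\subseteq O$. For a uniformly random order of $S$,
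$${\rm Sh}_i(S)=\mathbb E\min\{C_i,(b-\sigma(T_i))^+\}.$$
If $v(S)\ge0$, then $p_i(S)\le{\rm Sh}_i(S)$, since $C(S)\le b$. If $v(S)<0$, then $b>\sigma(S)$ and ${\rm Sh}_i(S)=C_i\ge\hat p_i$. By (2), every nonempty $S\subseteq O$ thus has a member with $\hat p_i\le{\rm Sh}_i(S)$.

Hart and Mas-Colell [14] prove that, for any game with $f(\varnothing)=0$, one has ${\rm Sh}_i(S)=\Pi(S)-\Pi(S\setminus\{i\})$, where
$$\Pi(S)=\sum_{j=1}^{|S|}\frac1j\cdot\big(\text{average of }f\text{ over the }j\text{-subsets of }S\big).$$
Removing the members found above one at a time gives $\hat p(O)\le\Pi(O)$.

Pad $O$ to size $K$ with null players of standalone cost zero. Their Shapley values vanish, so $\Pi$ is unchanged. The average of $f$ over $j$-subsets is now at most $\min\{j\sigma(O)/K,b\}$. By (1), $\hat u(O)\ge\Phi_K(\sigma(O),b)$. ∎

### A.3 Talmud Cost-Sharing

**Proof of Theorem 2.** The lower bounds follow from Theorem 1. For the upper bounds, fix a coalition $O$ and scale so that $C(O)=1$. Put $h_i=C_i/2$ and
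$$W=\{i\in O:\hat u_i<h_i\}.$$

*Step 1: the utility of $W$.* We claim that some $\lambda\ge0$ satisfies
$$\hat u(W)\ge\lambda,\qquad\sum_{i\in W}\min\{h_i,\lambda\}=(\sigma(W)-1)^+.\tag{3}$$
If $\sigma(W)\le1$, take $\lambda=0$.

Otherwise $v(W)\ge\sigma(W)-1>0$. By (2), some $i\in W$ has $u_i(W)\le\hat u_i<h_i$. So $W$ falls under the first case of the rule, with parameter $\lambda_W=u_i(W)\le\hat u(W)$. Since $\sum_{l\in W}\min\{h_l,\lambda_W\}=v(W)$, some $\lambda\le\lambda_W$ satisfies (3).

*Step 2: the utility bound.* By (3) and the definition of $W$,
$$v(O)=\sigma(W)-1+\sigma(O\setminus W)\le K\lambda+2\hat u(O\setminus W)\le K\hat u(O).$$

*Step 3: payments outside $W$.* Let $y_1\ge\dots\ge y_s$ be the payments of the members of $O\setminus W$. We claim that
$$t\,y_t+\sum_{i\in W}\min\{h_i,y_t\}\le1\qquad(1\le t\le s).\tag{4}$$
Let $S$ consist of $W$ and the $t$ highest payers in $O\setminus W$. Each of the latter has $h_i\ge\hat p_i\ge y_t$. If (4) fails, then $\sum_{i\in S}\min\{h_i,y_t\}>1\ge C(S)$. So $S$ falls under the second case of the rule, with $\mu<y_t$.

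The $t$ highest payers then improve strictly in $S$. So do the members of $W$, who pay at most $h_i<\hat p_i$. This contradicts stability and proves (4).

*Step 4: convexity.* For $x\in\mathbb R_{\ge0}^W$, define
$$\mu_t(x)=\max\Big\{\mu:t\mu+\sum_{i\in W}\min\{x_i,\mu\}\le1\Big\}
=\max_{T\subseteq W}\frac{1-\sum_{i\in T}x_i}{t+|W\setminus T|}.$$
The second expression shows that $M(x)=\sum_{t=1}^s\mu_t(x)$ is convex. By (4), $\hat p(O\setminus W)\le M(h)$, where $h=(h_i)_{i\in W}$.

Let $e_i$ denote a unit vector. Since $s+|W|\le K$,
$$M(0)=H_s\le H_K,\qquad M(e_i/2)=H_{s+1}-1\le H_K-1.\tag{5}$$
If $x$ is the uniform probability vector on $l$ coordinates, then $\mu_t(x)=1/(t+l)$. As $H_l\ge2-1/l$,
$$M(x)=H_{s+l}-H_l\le H_K-2+1/l.$$
Any probability vector $\zeta$ is a convex combination of the uniform vectors on its $l$ largest coordinates, for $l=1,\dots,|W|$. The coefficients $\alpha_l$ satisfy $\sum_l\alpha_l/l=\max_i\zeta_i$. Hence
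$$M(\zeta)\le H_K-2+\max_i\zeta_i.\tag{6}$$

*Step 5: the cost bound.* If $\sigma(W)\le1$, write
$$h=\sum_{i\in W}C_i\,(e_i/2)+(1-\sigma(W))\cdot0.$$
Then (5) gives $M(h)\le H_K-\sigma(W)$.

Otherwise put $\nu=\sigma(W)-1$ and $z_i=\min\{h_i,\lambda\}$. By (3), $z/\nu$ is a probability vector. Write
$$h=\nu\,(z/\nu)+\sum_{i\in W}2(h_i-z_i)\,(e_i/2).$$
The coefficients are nonnegative and sum to $\nu+\sigma(W)-2\nu=1$. By (5) and (6),
$$M(h)\le\nu(H_K-2+\lambda/\nu)+(1-\nu)(H_K-1)=H_K-\sigma(W)+\lambda.$$

In both cases $\hat p(W)\le\sigma(W)-\lambda$ by (3). Adding the bounds gives $\hat p(O)\le H_K$. ∎

### A.4 Layered Cost-Sharing

**Proof of Theorem 3.** Fix a coalition $O$. Write $b=C(O)$, $\sigma=\sigma(O)$ and $\phi_j=\phi_j(\sigma,b)$. Note that $\phi_1=0$, since $\sigma\le Kb$.

Split each utility into layers:
$$\ell_{ij}=\min\{C_i/K,\ (jC_i/K-\hat p_i)^+\},\qquad L_j=\sum_{i\in O}\ell_{ij}.$$
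Since $0\le\hat p_i\le C_i$, we have $\sum_{j=1}^KL_j=\hat u(O)$. We claim that
$$L_j\ge\phi_j-(1-j/K)(\phi_j-\phi_{j-1})\qquad(2\le j\le K).\tag{7}$$

Fix $j$, and let
$$S=\{i\in O:\hat p_i>(j-1)C_i/K\},\qquad z=j\sigma(S)/K-b.$$
Each member of $O\setminus S$ contributes $C_i/K$ to $L_j$. Their total contribution is
$$\frac{\sigma-\sigma(S)}K=\frac\sigma K-\frac{b+z}j.\tag{8}$$
If $z\le0$, this gives $L_j\ge\phi_j$, which implies (7).

Suppose that $z>0$. Then $S$ is nonempty and $C(S)\le b<j\sigma(S)/K$, so its rate index is at most $j$. By (2), some $i\in S$ has
$$p_i(S)\ge\hat p_i>(j-1)C_i/K.$$
Hence the rate index is exactly $j$, and $i$ receives the uncapped refund $\lambda<C_i/K$ in $S$. It follows that $\ell_{ij}\ge\lambda$.

The total refund in $S$ is at least $z$ and at most $\min\{K\lambda,\sigma(S)/K\}$. Thus $\ell_{ij}\ge z/K$. Nonnegativity of (8) shows that $\phi_j=\sigma/K-b/j\ge z/j$. Adding $\ell_{ij}$ to (8) yields
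$$L_j\ge\phi_j-(1-j/K)\,z/j.$$
Moreover, $z\le\sigma(S)/K=(b+z)/j$, so $z\le b/(j-1)$. Therefore
$$\frac zj\le\min\Big\{\phi_j,\frac b{j(j-1)}\Big\}=\phi_j-\phi_{j-1},$$
which proves (7).

Summing (7) and using $\sum_{j=2}^K(K-j)(\phi_j-\phi_{j-1})=\sum_{j<K}\phi_j$ proves the inequality in the theorem.

Since $\phi_K(A,B)=u(\mathcal P^*)/K$, the utility-based price is at most $K$, and Theorem 1 gives equality. Finally, (1) and $A\le KB$ give
$$C(\hat{\mathcal P})\le(1-1/K)\big(A-\Phi_K(A,B)\big)+A/K\le(H_K+1)B.\qquad∎$$

### A.5 Lower Bound for Acyclic Mechanisms

**Proof of Theorem 4.** Let $\eta=10^{-7}$ and $\tau=10^{-3}$, and let $K$ be sufficiently large. Suppose that an anonymous acyclic mechanism is $(1-\eta/K)$-efficient. We show that this nearly determines its payments in two pools, and that these payments create a cycle.

*Step 1: reference payments.* For $b\in\{3,4\}$, consider a pool $O$ with cap $b$. It has $\lceil K/2\rceil$ *light* members of standalone cost 2 and $\lfloor K/2\rfloor$ *heavy* members of standalone cost 3. Every subset of size at least two costs $b$. By anonymity, members of the same type pay equally in any subset.

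Let $\bar c(S)=\sigma(S)/|S|$. Define $\Psi(\varnothing)=0$ and
$$\Psi(S)=\bar c(S)+b(H_{|S|}-1),\qquad r_i(S)=\Psi(S)-\Psi(S\setminus\{i\}).$$
Then $r_i(\{i\})=C_i$, and for $|S|=k\ge2$,
$$r_i(S)=\frac{b+C_i-\bar c(S\setminus\{i\})}{k}.\tag{9}$$
These reference payments sum to $C(S)$, lie in $[C_i/K,C_i]$, and are at most $5/|S|$. Since $b/2\le\bar c(O)\le b$, equation (1) gives
$$\Psi(O)=\sigma(O)-\Phi_K(\sigma(O),b).$$

Set $S_K=O$. For $k=K,\dots,1$, choose $i_k\in S_k$ maximizing $p_i(S_k)-r_i(S_k)$. Call the maximum $d_k$, and put $S_{k-1}=S_k\setminus\{i_k\}$. Budget balance gives $d_k\ge0$. Define
$$g_k=\begin{cases}\min\{d_k,\tau/K\},&k\ge0.6K,\\0,&k<0.6K,\end{cases}\qquad q_{i_k}=r_{i_k}(S_k)+g_k.$$
Then $q_i\in[C_i/K,C_i]$. For $k\ge0.6K$, each type has between $0.1K-1$ and $(K+1)/2$ members in $S_k$.

*Step 2: Lemma 1 applies to $q$.* Let $S\subseteq O$ be nonempty, and let $i=i_k$ be its member of largest index, so that $S\subseteq S_k$. We show that $p_i(S)\ge q_i$. This is clear for a singleton. Suppose that $|S|\ge2$ and $p_i(S)<q_i$. Note that $q_i\le p_i(S_k)$.

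Let $a$ be the number of members of $i$'s type in $S_k$. We have $aq_i\le b$. This is immediate if $g_k=0$. Otherwise $ag_k\le\tau$, while the reference payments of the other type total at least $2(0.1K-1)/K>\tau$.

The members of $i$'s type pay less than $aq_i$ in total in $S$. Since $i$ strictly prefers $S$ to $S_k$, acyclicity implies that no member of $S$ pays more in $S$ than in $S_k$. So the members of the other type pay at most
$$\max\{0,\ b-a\,p_i(S_k)\}\le b-aq_i$$
in total in $S$. The payments in $S$ then sum to less than $b$, a contradiction.

*Step 3: most payments are close to the reference.* By telescoping, $\sum_iq_i=\Psi(O)+\sum_kg_k$. Lemma 1 gives a stable structure of utility
$$K\Big(\Phi_K(\sigma(O),b)-\sum_kg_k\Big).$$
The benchmark of that instance is at least $K\Phi_K(\sigma(O),b)$, because $B\le Kb$. Efficiency therefore implies
$$\sum_kg_k\le(\eta/K)\,\Phi_K(\sigma(O),b)\le3\eta.$$

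Call an index $k\ge0.6K$ *good* if $d_k\le\tau/K$. At most $3\eta K/\tau=0.0003K$ indices in this range are not good.

The deviations $p_i(S_k)-r_i(S_k)$ sum to zero and are constant on each type. The sizes of the types differ by a factor of at most 6. Hence, for good $k$,
$$|p_i(S_k)-r_i(S_k)|\le6\tau/K<0.01/K\qquad(i\in S_k).\tag{10}$$

*Step 4: two coalitions ranked in opposite ways.* For $k\ge0.6K$, let $x_k/K$ and $y_k/K$ be the light and heavy reference payments in $S_k$. Let $f_k\in[0,1]$ be the number of heavy members of $S_k$ divided by $k-1$. By (9),
$$x_k=(b-f_k)\frac Kk,\qquad y_k=x_k+\frac K{k-1}.$$

For $b=4$, choose a good $k\ge0.999K$. Then $0.498\le f_k\le0.502$, so $x_k\ge3.49$ and $y_k\le4.52$. Call this coalition $G'$.

For $b=3$, we have $x_K\le3$. At $k=\lceil0.6K\rceil$ we have $f_k\le5/6+o(1)$, so $x_k>3.6$. Between these indices, $|f_k-f_{k-1}|\le1/(k-2)$, and therefore
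$$|x_k-x_{k-1}|\le\frac{4K}{(k-2)^2}\le\frac{12}K.$$
At least $0.04K/12-1\ge0.003K$ indices thus have $x_k\in[3.42,3.46]$. Choose a good one, and call its coalition $G$. Since $K/(k-1)\ge x_k/3$, it has $y_k\ge4x_k/3\ge4.56$.

By (10), the actual payments satisfy the following bounds.

| | in $G$ | in $G'$ |
|---|---|---|
| light member | $<3.47/K$ | $>3.48/K$ |
| heavy member | $>4.55/K$ | $<4.53/K$ |

*Step 5: the cycle.* Take copies $G_1,G_3$ of the pool $G$, and copies $G_2,G_4$ of the pool $G'$. Let $G_1,G_2$ share one heavy member, and likewise $G_3,G_4$. Let $G_2,G_3$ share one light member, and likewise $G_4,G_1$.

Glue the four pools. By anonymity, their payments are unchanged. Each shared member strictly prefers the next coalition in the order $G_1,G_2,G_3,G_4,G_1$. This contradicts acyclicity. ∎

### A.6 Weighted Nash Bargaining

**Proof of Theorem 5(a).** By (2), a coalition $O$ of positive surplus has a member with $\hat u_i\ge v(O)/(1+(K-1)R)$. This gives the upper bound.

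For the lower bound, take a pool $O$ with one member of standalone cost $c$ and $K-1$ members of standalone cost $c'$. Give it cap $\sigma(O)-\varepsilon$, where $0<\varepsilon<\min\{c,c'\}/2$. Its proper subsets have zero surplus.

Apply Lemma 1 with $q_i=p_i(O)$ for the first member and $q_i=c'$ for the others. The rows have total utility $K\varepsilon$, so the utility ratio is at least $1+(K-1)w(c')/w(c)$. Take the supremum over $c,c'$. ∎

**Proof of Theorem 5(b).** We may assume that $K$ exceeds an absolute constant. Put
$$L=1+\Big\lfloor\frac{\ln K}{4\ln(2R)}\Big\rfloor,\qquad n=\lfloor K/L\rfloor\ge K^{3/4}.$$
Take a pool with cap 1 and classes $t=0,\dots,L-1$. Class $t$ has $n$ members of standalone cost $c_t=(2R)^{-t}\ge K^{-1/4}$. For its $j$-th member, set
$$q_{t,j}=\min\{c_t/2,1/j\}\in[c_t/K,c_t].$$

Given a nonempty subset $S$, let $t$ be its most expensive class. Let $j$ be the largest index of that class in $S$. Suppose that this member pays less than $q_{t,j}$ in $S$.

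Its utility then exceeds $c_t/2$, so $v(S)>0$ and $C(S)=1$. Each member of a cheaper class has utility greater than $c_t/(2R)$, and hence a negative payment. There are at most $j$ members of class $t$, and each pays less than $1/j$. The payments sum to less than 1, a contradiction.

Lemma 1 therefore applies, and
$${\sf SPoA}^C_K\ge\sum_{t,j}q_{t,j}\ge L\sum_{2K^{1/4}\le j\le K^{3/4}}\frac1j=\Omega(L\ln K)=\Omega(\Lambda(K,R)).\qquad∎$$

**Proof of Theorem 5(c).** Let $w(c)=c/R^{\lfloor\log_Rc\rfloor}$, which has spread $R$. Classify participants by $\lfloor\log_RC_i\rfloor$. On coalitions within one class, the mechanism is proportional-split.

Fix a coalition $O$ of cost $b$. Its members with $C_i<b/K$ pay at most $b$ in total. The others lie in at most $2+\log_RK$ classes.

As in [2], repeated use of (2) orders the members of one class as $i_1,\dots,i_m$ so that
$$\hat p_{i_j}\le C_{i_j}\min\Big\{1,\frac b{C_{i_1}+\dots+C_{i_j}}\Big\}.$$
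The class therefore pays at most $\int_0^{Kb}\min\{1,b/x\}\,dx=b(1+\ln K)$. Since $R\ge2$,
$${\sf SPoA}^C_K\le1+(2+\log_RK)(1+\ln K)=O(\Lambda(K,R)).\qquad∎$$
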